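# Stable Random Projections Are Near-Optimal Among All Linear Dimension Reductions in $l_\alpha$ ($0<\alpha\le 2$)

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators for *stable random projections* are usually judged against the Cramér-Rao bound. The *fractional power* estimator of Li and Hastie comes close to this bound, and other estimators reach it asymptotically. The bound, however, assumes a projection matrix with i.i.d. stable entries. We remove that assumption. For all $0<\alpha\le2$, we prove a closed-form lower bound on the worst-case error of *every* random linear projection with *every* estimator. Stable projections achieve this bound at $\alpha=2$ and asymptotically at $\alpha=0+$. They are within a factor $1.295$ of it at $\alpha=1$ and, numerically, within about $4/3$ elsewhere. We also give an exactly unbiased estimator whose variance and tail bounds have the Cramér-Rao constant, with finite-sample error terms uniform in $\alpha$.

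## 1 Introduction

A linear dimension reduction replaces each data point $u_1,u_2,\ldots\in\mathbb R^D$ by its image under a random map $\mathbf R^{\mathsf T}$, where $\mathbf R\in\mathbb R^{D\times k}$ and $k\ll D$. Linearity lets us maintain the images while the data are updated. For a pair of points with difference $u=u_1-u_2$, we must then recover

$$d=d_{(\alpha)}=\sum_{i=1}^D|u_i|^\alpha\qquad\text{from}\qquad x=\mathbf R^{\mathsf T}u\in\mathbb R^k. \tag{1}$$

Let $S(\alpha,d)$ be the law with characteristic function $\exp(-d|t|^\alpha)$. *Stable random projections* [10] fill $\mathbf R$ with i.i.d. $S(\alpha,1)$ entries, so that $x_1,\ldots,x_k$ are i.i.d. $S(\alpha,d)$. An unbiased estimator based on these samples has variance at least $d^2/(kI(\alpha))$, where $I(\alpha)$ is the Fisher information about $\log d$ in one sample. Li and Hastie [16] showed that their estimator is near-optimal in this sense.

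The matrix, however, is ours to design. Its entries could be sparse, dependent or non-stable, and the estimator could inspect $\mathbf R$ as well as $x$. The Cramér-Rao bound says nothing about these options. This paper bounds how much they can gain.

### 1.1 Our Contribution: Near-Optimality Among All Linear Projections

A *linear scheme* consists of a random matrix $\mathbf R\in\mathbb R^{D\times k}$, drawn independently of the data, and a possibly randomized estimator $\hat d(x,\mathbf R)$. The smallest relative mean square error that can be guaranteed in every dimension is

$$\rho_k(\alpha)=\sup_D\ \inf_{\text{linear schemes}}\ \sup_{u\ne0}\ \mathrm E\big(\hat d/d-1\big)^2. \tag{2}$$

Our main result, Theorem 1, is

$$\frac1{1+kJ(\alpha)}\ \le\ \rho_k(\alpha)\ \le\ \frac1{kI(\alpha)}+\frac C{k^2},$$

where $J$ is explicit and $C$ is an absolute constant.

The lower bound is the principal contribution. To prove it, we let the *data* be stable. Any fixed matrix then produces a multivariate stable vector. We show that such a vector carries information at most $J(\alpha)$ per coordinate, however its coordinates depend on each other.

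The leading term of the upper bound is known. What we add there is an exactly unbiased estimator with remainders uniform on all of $(0,2]$.

### 1.2 Applications

- *Designing projections.* For large $k$, no linear scheme can match the dimension-free $l_1$ mean square error of Cauchy projections with fewer than 77% of their measurements.
- *Estimating Hamming distances.* These are approximated by taking $\alpha\to0+$. In that limit, no other linear scheme improves the leading constant.
- *Choosing the sample size.* By Lemma 2 and a union bound, for small $\epsilon$, any $k\ge(2/I(\alpha)+C\epsilon)\,\epsilon^{-2}\log(5n^2/\delta)$ recovers all distances among $n$ points within $1\pm\epsilon$, with probability $1-\delta$.

## 2 Previous Estimators and Lower Bounds

- The *geometric mean* [14] and *optimal quantile* [15] estimators have exponential tail bounds, but do not generally attain the Cramér-Rao bound.
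- The *fractional power* estimator [16] is a multiple of $(\sum_j|x_j|^{\lambda^*\alpha})^{1/\lambda^*}$, where $\lambda^*$ minimizes a convex variance factor $g(\lambda;\alpha)$. It is efficient at $\alpha=2$ and $\alpha=0+$. No tail bounds were proved for it in [16].
- *Maximum likelihood* [4], the *L-estimator* of Clifford and Cosma [3], and *one-step* estimators [2] are asymptotically efficient. For general location families, Gupta et al. [9] obtain sharp leading tail constants in terms of a smoothed Fisher information. All these results take the sampling distribution as given.
- For *arbitrary linear schemes*, the closest work is by Ganguly and Woodruff [6]; see also [8]. For $1\le\alpha<2$, they show that accuracy $\epsilon$ with confidence $1-\delta$ requires $k=\Omega(\epsilon^{-2}\log(1/\delta))$. Their hard data are Gaussian. Such data carry information $2/\alpha^2$ about $\log d$ per measurement, and so yield the variance factor $\alpha^2/2$, which vanishes as $\alpha\to0$. Lower bounds in bits [11] are also stated only up to constants.

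## 3 The Split-Score Estimator and Its Near-Optimality

Throughout, $a=\alpha/2$. Let $Z\sim S(\alpha,1)$, let $q$ be the density of $Y=\alpha\log|Z|$, and put $\psi=-q'/q$. Thus $I=I(\alpha)=\mathrm E\psi(Y)^2$. By [16, Lemma 1],

$$\mathrm Ee^{\lambda Y}=\Gamma(1-\lambda)\Gamma(1+\alpha\lambda)\frac{\sin(\pi a\lambda)}{\pi a\lambda},\qquad -1/\alpha<\lambda<1. \tag{3}$$

Hence $\mathrm EY=\gamma_e(1-\alpha)$, where $\gamma_e$ is Euler's constant, and $\mathrm{Var}\,Y=\pi^2(2+\alpha^2)/12$. Also, (3) is bounded uniformly in $\alpha$ for $-1/4\le\lambda\le2/3$.

The estimator relies on the following regularity of the score.

**Lemma 1** *We have $\mathrm E\psi(Y)=0$, $\mathrm E\psi'(Y)=I$, and $2/\pi^2\le I\le3/2$. For $|s|\le1/10$, $n\ge0$ and $m\ge1$,*

$$\mathrm E|\psi^{(n)}(Y-s)|^m\le C_{n,m},\qquad \mathrm Ee^{|\psi(Y-s)|/4}\le C,$$

*with constants independent of $\alpha$.*

**Proof:** Write $Z=\sqrt{2V}\,G$, where $G$ is standard normal and $V$ is independent with $\mathrm Ee^{-sV}=e^{-s^a}$. By Kanter's representation [12], $V$ is $\xi^{-(1-a)/a}$ times an independent factor, where $\xi$ is standard exponential. Therefore $Y$ equals $a\log G^2-(1-a)\log\xi$ plus an independent variable. In particular, $q$ is smooth and positive.

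Replacing $(G^2,\xi)$ by $(e^tG^2,e^{-t}\xi)$ shifts $Y$ by $t$. This replacement has likelihood ratio

$$\ell_t=\exp\left\{t/2+G^2(1-e^{-t})/2+\xi(1-e^t)\right\},$$

which does not involve $\alpha$. Differentiating $\mathrm E\phi(Y+t)=\mathrm E[\phi(Y)\ell_t]$ for test functions $\phi$ gives

$$(-1)^n\frac{q^{(n)}}q(Y)=\mathrm E\left[\partial_t^n\ell_t|_{t=0}\mid Y\right],\qquad \psi(Y)=\mathrm E\left[\tfrac{1+G^2}2-\xi\;\middle|\;Y\right].$$

Each $\psi^{(n)}$ is a polynomial in these ratios. Jensen's inequality now gives $I\le3/2$, $\mathrm Ee^{|\psi(Y)|/2}\le C$, and the moment bounds at $s=0$. Cauchy-Schwarz gives the stated bounds for $|s|\le1/10$, where $\mathrm E\ell_{-s}^2$ is bounded.

The ratios have mean zero for $n\ge1$, so $\mathrm E\psi=0$ and $\mathrm E\psi'=I$. Finally, $\mathrm E[Y\psi(Y)]=1$ implies $I\ge1/\mathrm{Var}\,Y\ge2/\pi^2$. ∎

We use the classical one-step correction with sample splitting [19]. Let $y_j=\alpha\log|x_j|$, and divide the indices into two groups of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Let $T_1,T_2$ be the group averages of $y_j-\gamma_e(1-\alpha)$, and let $T_0$ be the overall average. Write $T_{(j)}$ for whichever of $T_1,T_2$ does not use $y_j$. The *split-score* estimator is

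$$\hat d_{ss}=\frac{e^T}{c_{k,\alpha}},\qquad T^*=\frac1k\sum_{j=1}^k\left(T_{(j)}+\frac{\psi(y_j-T_{(j)})}{I}\right), \tag{4}$$

where $T$ is $T^*$ clipped to $[T_0-1,T_0+1]$, and $c_{k,\alpha}$ is the value of $\mathrm Ee^T$ at $d=1$. The next lemma is proved in Appendix A.

**Lemma 2** *There is an absolute constant $C$ such that, for all $0<\alpha\le2$, $k\ge3$ and $\epsilon>0$, stable random projections give*

$$\mathrm E\hat d_{ss}=d,\qquad \mathrm{Var}(\hat d_{ss})\le d^2\left(\frac1{kI(\alpha)}+\frac C{k^2}\right), \tag{5}$$

$$\Pr\left(|\hat d_{ss}-d|\ge\epsilon d\right)\le10\exp\left(-(1-C\epsilon)\frac{kI(\alpha)\epsilon^2}2\right). \tag{6}$$

We now compare this estimator with all linear schemes. For $0<a<1$, put

$$m_1=\frac{\sin\pi a}{\pi a},\qquad m_2=\frac{\Gamma(1+a)}{\Gamma(1-a)\Gamma(1+2a)},$$

$$J(\alpha)=\frac{(1+a)m_2}{1+2a}+\frac{a\,m_1^2}{(1+a)^2}+\frac{(1+2a^2)(m_1-m_2)}{6a(1-a)}+\frac1{4a}\left(\frac{1-m_1}a-\frac{2a\,m_1}{1+a}\right)^2, \tag{7}$$

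and set $J(2)=1/2$. The main theorem is proved in Appendix C.

**Theorem 1** *For all $0<\alpha\le2$ and $k\ge3$,*

$$\frac1{1+kJ(\alpha)}\ \le\ \rho_k(\alpha)\ \le\ \frac1{kI(\alpha)}+\frac C{k^2}. \tag{8}$$

*Moreover, if for every $D$ some unbiased linear scheme has $\mathrm{Var}(\hat d)\le v\,d^2$ for all $u$, then $v\ge1/(kJ(\alpha))$. Both lower bounds also hold for $k=1,2$.*

### 3.1 Special cases

When $\alpha=2$, the lower bound in (8) is $2/(k+2)$. The estimator $\sum_jx_j^2/(2k+4)$ attains it. The function $J$ is continuous at $2$, because $m_1\sim1-a$ and $m_2\sim(1-a)/2$ as $a\to1$.

When $\alpha\to0+$, both $m_1$ and $m_2$ are $1+O(a^2)$, so $J\to1$. By Cauchy-Schwarz and (3), $I\ge(\mathrm Ee^{-Y})^2/\mathrm{Var}(e^{-Y})\to1$. Thus $k\rho_k(\alpha)\to1$ whenever $k\to\infty$ and $\alpha\to0$, at any relative rates.

When $\alpha=1$, we have $I=1/2$ and

$$J(1)=\frac{15}8-\frac{26}{3\pi}+\frac{136}{9\pi^2}=0.6473\ldots,\qquad J(1)/I(1)<1.295.$$

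### 3.2 The Asymptotic Efficiency Among All Linear Schemes

By Theorem 1, stable projections have asymptotic efficiency at least $I(\alpha)/J(\alpha)$ among all linear schemes. This ratio is bounded away from zero, because $J$ extends continuously to $[0,2]$ and $I\ge2/\pi^2$. Table 1 shows its size.

| $\alpha$ | 0+ | 0.2 | 0.5 | 0.8 | 1 | 1.2 | 1.5 | 1.8 | 2 |
|---|---|---|---|---|---|---|---|---|---|
| Gaussian-data bound $\alpha^2/2$ | 0 | 0.02 | 0.13 | 0.32 | 0.50 | 0.72 | 1.13 | 1.62 | 2 |
| **New bound $1/J$** | 1 | 1.00 | 1.12 | 1.35 | 1.54 | 1.74 | 1.94 | 2.00 | 2 |
| Achieved $1/I$ | 1 | 1.10 | 1.43 | 1.79 | 2 | 2.18 | 2.35 | 2.33 | 2 |
| Efficiency $I/J$ | 1 | 0.91 | 0.79 | 0.76 | 0.77 | 0.80 | 0.83 | 0.86 | 1 |

Table 1: Variance factors, that is, coefficients of $d^2/k$. Except at $\alpha=0+,1,2$, the last two rows use the numerical values of $\alpha^2I(\alpha)$ in [3, Table 1]. No proof depends on those values.

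### 3.3 Theoretical Properties

Theorem 1 rests on the following inequality for multivariate stable laws, proved in Appendix B.

**Lemma 3** *Let $\mathbf R\in\mathbb R^{D\times k}$ be any fixed matrix of rank $k$. Let $X=\mathbf R^{\mathsf T}(Z_1,\ldots,Z_D)^{\mathsf T}$, with $Z_i$ i.i.d. $S(\alpha,1)$. Then the Fisher information about $t$ in $e^{t/\alpha}X$ is at most $kJ(\alpha)$.*

The obvious bound is $DI(\alpha)$. Writing $X$ as a mixture of Gaussians gives $2k/\alpha^2$. Lemma 3 has neither the dependence on $D$ nor the divergence at $\alpha=0$.

Its proof writes $X$ as a sum of jumps and distributes a dilation of $X$ among them according to their leverage scores. The cost involves only one or two scores at a time, and the relevant laws can be controlled without knowing $\mathbf R$.

### 3.4 Comparing Variances at Finite Samples

The bound (5) concerns the actual variance at each $k$. This matters when $1<\alpha<2$. The variance factor of [16] is $g(\lambda;\alpha)=\lambda^{-2}\big(\mathrm Ee^{2\lambda Y}/(\mathrm Ee^{\lambda Y})^2-1\big)$. By (3), its slope at zero is $2\zeta(3)(1-\alpha^3)<0$, so convexity gives $\lambda^*>0$. Consequently,

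$$\Big(\sum_j|x_j|^{\lambda^*\alpha}\Big)^{1/\lambda^*}\ge|x_1|^\alpha,$$

and the right side has infinite mean. In this range, the variance formula of [16] describes only the limiting normal law.

## 4 Discussion

We have not proved that stable projections are exactly optimal for $0<\alpha<2$. That would follow if $J(\alpha)$ could be replaced by $I(\alpha)$ in Lemma 3. We conjecture that it can, that is, that independent coordinates maximize the information about scale.

The lower bound concerns mean square error guarantees valid for all data in all dimensions, and its proof lets $D\to\infty$. It allows gains on sparse data or in low dimension. It also does not subsume the $\log(1/\delta)$ dependence in [6].

Pettie and Wang [18] argue that Lévy processes arise as limits of linear sketches. Our use of stable data is in a similar spirit.

## 5 Conclusion

The near-optimality in [16] compared estimators built on one projection. We have extended the comparison to all random linear projections, through a single explicit bound that is sharp at both ends of $0<\alpha\le2$. The split-score estimator realizes the corresponding upper bound without bias, with exponential tails, and uniformly in $\alpha$.

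## A Proof of Lemma 2

Shifting every $y_j$ by $t$ shifts $T$ by $t$. This gives unbiasedness and lets us take $d=1$. All constants below are independent of $\alpha$.

By (3) and Bernstein's inequality, for $h=0,1,2$,

$$\|T_h\|_m=O(k^{-1/2})\ \text{ for each } m,\qquad \Pr(|T_h|>s)\le2e^{-cks^2}\quad(0<s\le1). \tag{9}$$

Since $|T-T_0|\le1$, Jensen's inequality and (3) give $\mathrm Ee^T\ge e^{-1}$ and $\mathrm Ee^{2T}\le C$ for $k\ge3$. Likewise, $\mathrm Ee^{4T}\le C$ for $k\ge6$. It therefore suffices to prove (5) for $k\ge6$.

Put

$$L=\frac1{kI}\sum_j\psi(y_j),\qquad \Delta(y,s)=s+\frac{\psi(y-s)-\psi(y)}I,$$

so that $T^*=L+k^{-1}\sum_j\Delta(y_j,T_{(j)})$. For $|s|\le1/10$, Taylor's formula and Lemma 1 give, in every $L^m$,

$$\Delta(Y,s)=s\left(1-\frac{\psi'(Y)}I\right)+\frac{s^2\psi''(Y)}{2I}+O(|s|^3). \tag{10}$$

The coefficient of $s$ has mean zero.

**Variance.** Let $\Omega=\{|T_1|,|T_2|\le1/10\}$. Since $T_{(j)}$ is independent of $y_j$, (9) and (10) show that, on $\Omega$,

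$$T^*=L+Q+O(k^{-3/2})\quad\text{in every }L^m.$$

Here $Q$ is a sum of four products of two centered sample means, with bounded coefficients. By Markov's inequality, the complement of $\Omega\cap\{|T^*|\le1/2\}$ has probability $O(k^{-m})$ for every $m$. On that intersection $T=T^*$. Off it, we use $\mathrm Ee^{4T}\le C$ and Hölder's inequality. It follows that

$$e^T=1+L+(Q+L^2/2)+O(k^{-3/2})\quad\text{in }L^2.$$

A product of three centered sample means has expectation $O(k^{-2})$, since only terms with three equal indices survive. Thus $\mathrm{Var}(e^T)=1/(kI)+O(k^{-2})$ and $c_{k,\alpha}=1+O(1/k)$. This proves (5).

**Tails.** We may assume that $\epsilon$ is below a small absolute constant and that $k\epsilon^2\ge1$, since otherwise (6) is trivial for large $C$. By (9), for a suitable constant $K$, we have $|T_1|,|T_2|\le K\epsilon$ except with probability $4e^{-k\epsilon^2}$.

For $|s|\le K\epsilon$, (10) and Lemma 1 give $|\mathrm E\Delta|\le Cs^2$, $\|\Delta\|_4\le C|s|$, and $\mathrm Ee^{2c|\Delta|}\le C$ for a small $c>0$. The inequality $e^z\le1+z+z^2e^{|z|}$ then yields $\mathrm Ee^{\pm c\Delta}\le e^{Cs^2}$.

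Apply Chernoff's bound to each group, conditionally on the other. Outside an event of total probability $8e^{-k\epsilon^2}$, we get $|T_0|\le K\epsilon$ and $|T^*-L|\le C\epsilon^2$. Also $|\log c_{k,\alpha}|\le C/k\le C\epsilon^2$. If in addition $|L|\le\epsilon-K'\epsilon^2$, with $K'$ large enough, then $T=T^*$ and $|\hat d_{ss}-1|<\epsilon$.

Finally, Lemma 1 gives $\mathrm Ee^{\pm s\psi(Y)}\le e^{Is^2/2+Cs^3}$ for small $s>0$. Hence $\Pr(|L|\ge s)\le2e^{-kIs^2/2+Cks^3}$. Taking $s=\epsilon-K'\epsilon^2$ and using $2/\pi^2\le I\le3/2$ proves (6). ∎

## B Proof of Lemma 3

For $\alpha=2$, $X$ is Gaussian and the information is $k/2$. Assume $\alpha<2$. Integration by parts in jump sizes goes back to Bismut [1]. For $k=1$, the Beta law in Step 2 is the size-biased law of Perman, Pitman and Yor [17].

**Step 1: jumps and integration by parts.** For each nonzero row $r$ of $\mathbf R$, take an independent Poisson process of points $sr$, $s>0$, with intensity $c_\alpha s^{-1-\alpha}ds$. Choose $c_\alpha$ so that $c_\alpha\int_0^\infty(1-\cos s)s^{-1-\alpha}ds=1$. Let $\{w_i\}$ be all these points, and let $\varepsilon_i$ be independent uniform signs.

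Almost surely $\sum_i|w_i|^2<\infty$. Comparing characteristic functions, we may take $X=\sum_i\varepsilon_iw_i$. Define

$$S=\sum_iw_iw_i^{\mathsf T},\qquad P_{ij}=w_i^{\mathsf T}S^{-1}w_j,\qquad p_i=P_{ii}.$$

The matrix $S$ stays positive definite when finitely many points are deleted, so $0<p_i<1$. Also,

$$\sum_ip_i=k,\qquad\sum_jP_{ij}^2=p_i,\qquad\sum_iP_{ij}w_i=w_j,\qquad P_{ij}^2\le p_ip_j. \tag{11}$$

Let $\partial_i$ denote the derivative at $\tau=0$ under $w_i\mapsto e^\tau w_i$. For $i\ne j$,

$$\partial_ip_i=2p_i(1-p_i),\qquad\partial_ip_j=-2P_{ij}^2,\qquad\partial_iP_{ij}=(1-2p_i)P_{ij}. \tag{12}$$

For a Poisson process $\Pi$ with intensity $\nu$, the Mecke formula [13, Theorem 4.1] states that

$$\mathrm E\sum_{w\in\Pi}F(w,\Pi)=\mathrm E\int F(w,\Pi\cup\{w\})\,\nu(dw).$$

In the variable $\tau=\log s$, our intensity is proportional to $e^{-\alpha\tau}d\tau$. An integrable function with integrable derivative has derivative integrating to zero. Therefore, with $\partial_i^*=\alpha-\partial_i$,

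$$\mathrm E\sum F\,\partial_iK=\mathrm E\sum(\partial_i^*F)\,K. \tag{13}$$

The sums may run over points $i$ or over ordered pairs $i\ne j$. The formula holds whenever $F$ and $K$ are $C^1$ in $\tau$ and $\mathrm E\sum(|FK|+|F\partial_iK|+|K\partial_iF|)<\infty$.

**Step 2: the laws of the leverage scores.** Add a point $w_i=sr$ to a configuration with matrix $S_0$. By the Sherman-Morrison formula, its leverage is $p=\sigma/(1+\sigma)$, where $\sigma=s^2r^{\mathsf T}S_0^{-1}r$. For any other point $w_j$,

$$p_j=A-Bp,\qquad P_{ij}^2=Bp(1-p), \tag{14}$$

where

$$A=w_j^{\mathsf T}S_0^{-1}w_j,\qquad B=\frac{(r^{\mathsf T}S_0^{-1}w_j)^2}{r^{\mathsf T}S_0^{-1}r}.$$

These satisfy $0\le B\le A<1$ and do not depend on $s$. The measure $s^{-1-\alpha}ds$ becomes $p^{-1-a}(1-p)^{a-1}dp$, times a factor independent of $p$. The Mecke formula and $\sum_ip_i=k$ thus give

$$\mathrm E\sum_ip_i\phi(p_i)=k\,\mathrm E\phi(\beta),\qquad\beta\sim\mathrm{Beta}(1-a,a). \tag{15}$$

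In particular, $\mathrm E\sum_{i\ne j}P_{ij}^2=k\,\mathrm E(1-\beta)=ka$. We may therefore define a probability law on configurations with two marked points by

$$\mathrm E_*F=\frac1{ka}\,\mathrm E\sum_{i\ne j}P_{ij}^2F_{ij}.$$

Write $p=p_i$ and $\tilde p=p_j$. By (14) and the Mecke formula, under this law $p\sim\mathrm{Beta}(1-a,1+a)$ *independently of* $(A,B)$, and $\tilde p=A-Bp$. By symmetry, $\tilde p$ has the same marginal law as $p$.

For bounded monotone $\phi$, the functions $\phi(p)$ and $\phi(A-Bp)$ are oppositely ordered. Chebyshev's association inequality, applied given $(A,B)$, yields

$$\mathrm E_*[\phi(p)\phi(\tilde p)]\le(\mathrm E_*\phi(p))^2. \tag{16}$$

**Step 3: a representation of the score.** Fix $b\in(a,1)$. By (15), $\mathrm E\sum_ip_i^b<\infty$. Let

$$\chi(p)=\frac{1-p^b}{1-p}=\frac{\sin\pi b}\pi\int_0^\infty\frac{t^b\,dt}{(1+t)(p+t)}.$$

The integral form follows from $\int_0^\infty t^{b-1}p/(p+t)\,dt=\pi p^b/\sin\pi b$. It shows that $\chi$ is decreasing and that

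$$0<\chi\le1,\qquad p|\chi'|\le1,\qquad 0\le p^2\chi''\le2,\qquad\chi\chi''\ge2(\chi')^2. \tag{17}$$

The last inequality is Cauchy-Schwarz.

For $i\ne j$, put $f_{ij}=P_{ij}\chi(p_j)$. By (11), (12) and (17), $f_{ij}$ and its derivatives of order at most two in $\partial_i,\partial_j$ are $O(|P_{ij}|)$. By (11),

$$w_j=p_j^b\,w_j+\sum_{i\ne j}f_{ij}w_i. \tag{18}$$

Let $\phi$ be smooth and compactly supported on $\mathbb R^k$, and let $\mathrm E_\varepsilon$ average over the signs only. Put

$$\phi_0=\mathrm E_\varepsilon\phi(X),\qquad\phi_{ij}=\mathrm E_\varepsilon[\varepsilon_i\varepsilon_j\phi(X)],\qquad v_j=\mathrm E_\varepsilon[\varepsilon_j\nabla\phi(X)].$$

By Bessel's inequality, $\sum_{i\ne j}\phi_{ij}^2$ and $\sum_j|v_j|^2$ are bounded by constants depending on $\phi$. We have $\partial_i\phi_0=w_i\cdot v_i$ and $\partial_i\phi_{ij}=w_i\cdot v_j$. So (18) gives

$$\mathrm E_\varepsilon[X\cdot\nabla\phi(X)]=\sum_jw_j\cdot v_j=\sum_ip_i^b\,\partial_i\phi_0+\sum_{i\ne j}f_{ij}\,\partial_i\phi_{ij}.$$

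By Cauchy-Schwarz, the absolute values of the terms on the right sum to $O(\sqrt{k\operatorname{tr}S})$. Similarly, $\sum_{i\ne j}|P_{ij}\phi_{ij}|=O(\sqrt k)$.

We may therefore multiply by $e^{-\eta\operatorname{tr}S}$, with $\eta>0$, and apply (13). The terms in which $\partial_i$ falls on this factor total $O(\eta\operatorname{tr}S\,e^{-\eta\operatorname{tr}S})$, which tends to zero boundedly as $\eta\to0$. By dominated convergence,

$$\mathrm E[X\cdot\nabla\phi(X)]=\mathrm E[\phi(X)\Psi],\qquad\Psi=\Psi_0+\sum_{i\ne j}\varepsilon_i\varepsilon_j\,\partial_i^*f_{ij},\qquad\Psi_0=\sum_i\partial_i^*p_i^b. \tag{19}$$

Since $\mathbf R$ has rank $k$, the characteristic function of $X$ decays faster than any power, so $X$ has a smooth density $f$. By (19), $-\operatorname{div}(xf)=f\,\mathrm E[\Psi\mid X=x]$. The $t$-derivative at zero of the density of $e^{t/\alpha}X$ is $-\operatorname{div}(xf)/\alpha$. Hence the Fisher information, which is constant in $t$, is at most $\mathrm E\Psi^2/\alpha^2$.

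**Step 4: the second moment.** Averaging over the signs gives

$$\mathrm E\Psi^2=\mathrm E\Psi_0^2+\mathrm E\sum_{i\ne j}(\partial_i^*f_{ij})(\partial_j^*f_{ji})+\mathrm E\sum_{i\ne j}(\partial_i^*f_{ij})^2.$$

*First term.* For $i\ne j$, both $\partial_ip_j^b$ and $\partial_j\partial_ip_j^b$ are $O(p_j^{b-1}P_{ij}^2)$. For $i=j$, they are $O(p_j^b)$. Their absolute sums over $i,j$ are thus $O(\sum_jp_j^b)$, which is integrable. Rescaling one point by a bounded factor changes every $p_j$ by a bounded factor, so $\Psi_0$ may be differentiated termwise.

Apply (13) with $F=p_i^b$ and $K=N\tanh(\Psi_0/N)$, and let $N\to\infty$. A second use of (13), now in $j$, gives

$$\mathrm E\Psi_0^2=\mathrm E\sum_{i,j}p_i^b\,\partial_j^*\partial_ip_j^b=\mathrm E\sum_{i,j}(\partial_jp_i^b)(\partial_ip_j^b).$$

The terms with $i\ne j$ equal $4b^2(p_ip_j)^{b-1}P_{ij}^4\le4b^2(p_ip_j)^bP_{ij}^2$. By (15) and (16),

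$$\mathrm E\Psi_0^2\le4b^2k\left\{\mathrm E[\beta^{2b-1}(1-\beta)^2]+a(\mathrm E_*p^b)^2\right\}. \tag{20}$$

*Second term.* Two applications of (13) turn it into $\mathrm E\sum_{i\ne j}(\partial_jf_{ij})(\partial_if_{ji})$. Since $(1-p)\chi'=\chi-bp^{b-1}$, we have

$$\partial_jf_{ij}=P_{ij}\left(\chi(p_j)-2bp_j^b\right).$$

The function in parentheses is decreasing. By (16), the second term is at most

$$ka\left(\mathrm E_*\chi(p)-2b\,\mathrm E_*p^b\right)^2. \tag{21}$$

*Third term.* Condition on $(A,B)$, and write

$$h(p)=\chi(A-Bp),\qquad H=h^2,\qquad m=p(1-p),\qquad z=2p-1+a.$$

By (12) and (14), $\partial_i^*f_{ij}=P_{ij}\{(z+a)h-2mh'\}$. By (17), $H''\ge6(h')^2$. Therefore

$$\{(z+a)h-2mh'\}^2\le(z+a)^2H-2(z+a)mH'+\tfrac23m^2H''. \tag{22}$$

Integration by parts against the $\mathrm{Beta}(1-a,1+a)$ density gives $\mathrm E[mK']=\mathrm E[zK]$ whenever $K$ and $mK'$ are bounded. Because $Bm\le A-Bp$, (17) permits both $K=mH'$ and $K=(z+4a)H$. As $m'=a-z$, these choices give

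$$\mathrm E[m^2H'']=\mathrm E[(2z-a)mH'],\qquad\mathrm E[(z+4a)mH']=\mathrm E[\{z(z+4a)-2m\}H].$$

The right side of (22) thus has conditional mean

$$\mathrm E\left[\left\{(z+a)^2-\tfrac23z(z+4a)+\tfrac43m\right\}H\right]=\frac{1+2a^2}3\,\mathrm EH,$$

where we used $4m=1-(z-a)^2$. Since $H=\chi(\tilde p)^2$ and $\tilde p$ has the law of $p$, the third term is at most

$$ka\,\frac{1+2a^2}3\,\mathrm E_*\chi(p)^2. \tag{23}$$

**Step 5: evaluation.** The bounds (20), (21) and (23) are continuous as $b\downarrow a$, so we evaluate them at $b=a$. Note that $\mathrm E_*\phi(p)=\mathrm E[(1-\beta)\phi(\beta)]/a$. Beta integrals give $\mathrm E\beta^a=m_1$, $\mathrm E\beta^{2a}=m_2$, and

$$\mathrm E[\beta^{2a-1}(1-\beta)^2]=\frac{(1+a)m_2}{1+2a},\qquad\mathrm E_*p^a=\frac{m_1}{1+a},\qquad\mathrm E_*\chi(p)=\frac{1-m_1}a.$$

An antiderivative of $s^{-a}(1-s)^{a-2}$ is $(s/(1-s))^{1-a}/(1-a)$. Integrating by parts,

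$$\mathrm E_*\chi(p)^2=\frac1a\,\mathrm E\frac{(1-\beta^a)^2}{1-\beta}=\frac{2(m_1-m_2)}{1-a}.$$

Adding (20), (21) and (23), and dividing by $\alpha^2=4a^2$, gives $kJ(\alpha)$. ∎

## C Proof of Theorem 1

The upper bound follows from Lemma 2. For the lower bound, fix $M>0$. Draw $t$ from the density $M^{-1}\cos^2(\pi t/(2M))$ on $[-M,M]$, whose Fisher information is $\pi^2/M^2$. Take the data to be $u_i=e^{t/\alpha}Z_i$, with $Z_i$ i.i.d. $S(\alpha,1)$.

For $\alpha<2$, $\Pr(|Z|^\alpha>y)\sim c/y$ for some $c=c(\alpha)>0$. The weak law for truncated means [5, Section VII.7] gives

$$V_D=\frac1{b_D}\sum_{i=1}^D|Z_i|^\alpha\to1\quad\text{in probability},\qquad b_D=cD\log D.$$

For $\alpha=2$, the same holds with $b_D=2D$. In either case, $d=e^tb_DV_D$.

Consider any linear scheme in dimension $D$, with worst-case relative mean square error $r_D$. Let $\hat\theta$ be $\hat d/b_D$ clipped to $[e^{-M},e^M]$, and put $W=\hat\theta e^{-t}$. Clipping ensures both $|W-1|\le|V_D\hat d/d-1|$ and $|W-1|\le e^{2M}$. Thus, for every $\eta>0$,

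$$\mathrm E(W-1)^2\le\left((1+\eta)\sqrt{r_D}+\eta\right)^2+e^{4M}\Pr(|V_D-1|>\eta). \tag{24}$$

We bound the left side from below by the van Trees argument [7]. Condition on $\mathbf R$ and on the estimator's own randomness, and discard linearly dependent columns. Let $\omega(t,x)$ be the joint density of $t$ and the remaining measurements, and let $U=\partial_t\log\omega$. Then $\mathrm EU=0$ and, by Lemma 3,

$$\mathrm EU^2\le N:=kJ(\alpha)+\pi^2/M^2.$$

Since $\omega$ vanishes at $t=\pm M$, integration by parts in $t$ gives $\mathrm E[WU]=\mathrm EW$. By Cauchy-Schwarz, $\mathrm{Var}\,W\ge(\mathrm EW)^2/N$. Hence

$$\mathrm E(W-1)^2\ge\frac{(\mathrm EW)^2}N+(\mathrm EW-1)^2\ge\frac1{1+N}.$$

Average over the conditioning and substitute in (24). Take the infimum over schemes, and then let $D\to\infty$, $\eta\to0$ and $M\to\infty$, in that order. This proves (8).

Finally, suppose $\hat d$ is unbiased with relative variance at most $v$. Then $\hat d/(1+v)$ has relative mean square error at most $v/(1+v)$. So $v/(1+v)\ge1/(1+kJ(\alpha))$, which is $v\ge1/(kJ(\alpha))$. ∎
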